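\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Convergence Proof for Policy Optimization\\ in Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the successive convex relaxation algorithm of Yu, Yang, Kolar and Wang for constrained Markov decision processes. Their main theorem states that, under Slater's condition, limit points of the iterates are almost surely stationary. We give a short direct proof whose only outside ingredient is the convergence of $L^2$-bounded martingales. The proof needs neither a small initial step size nor any assumption on the initial point. It also settles how Slater's condition must be read. If the condition is imposed at all limit points, the theorem holds. If it is imposed only at the limit point in question, the theorem is false: we construct a smooth counterexample, and we prove this version under a mild nondegeneracy condition that is automatic for the linear-quadratic regulator.
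\end{abstract}

\section{Introduction}
\label{sec:introduction}

A reinforcement learning agent that acts in the physical world has to limit risk while it collects reward. The constrained Markov decision process (CMDP) expresses this requirement as a bound on an expected cumulative cost \cite{altman}. Once the policy is parametrized, the reward and the cost are nonconvex functions of the parameter, and both can be accessed only through samples.

Yu, Yang, Kolar and Wang \cite{yu} proposed to average sampled quadratic models of the two functions and to step toward the solution of the resulting convex problem. Their main theorem says that a limit point of the iterates is almost surely stationary if the limiting convex problem satisfies Slater's condition. Their proof is a reduction. It uses an averaging lemma of Ruszczy\'nski \cite{rusz} and the Arzel\`a--Ascoli theorem, and then appeals to the feasibility lemma and the convergence proof of Liu, Lau and Kananian \cite{liu}, where most of the work lies.

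We argue directly, from two observations. First, the two branches of the algorithm, for feasible and for infeasible subproblems, are one and the same projection onto a ball. The update and its Lagrange multiplier are therefore explicit functions of finitely many coefficients. Second, a single inequality for the squared error in these coefficients contains all the probability that is needed. It shows that the constraint violation and the objective cannot keep oscillating, and stationarity follows.

The statement itself needs care. Read literally, it assumes Slater's condition only at the limit point under consideration. We show that this version is false, so it cannot be proved without a further hypothesis. The hypothesis we add holds, in particular, whenever Slater's condition is assumed at all limit points.

\paragraph{Related work.}
The closest analysis is that of \cite{liu}, which treats more general surrogates and several constraints, and which is still invoked in recent work on constrained policy optimization \cite{fused}. For a different algorithm, driven by unbiased estimates of the search direction, Choudhary et al.\ \cite{ghost} give a self-contained proof that all limit points are stationary. They assume a constraint qualification throughout a compact set containing the iterates, and that the objective values of the stationary points contain no interval. Our hypothesis has the same form as the latter condition, but it concerns only points where the constraint qualification fails.

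Our tools have precedents. Quadratic constraint models are treated as balls in the moving balls method \cite{balls}. Adding a squared tracking error to a merit function is familiar from stochastic methods with averaging \cite{nasa}. Our merit function is the augmented Lagrangian of \cite{rock} with a multiplier that depends on the point. This device goes back to Fletcher and, for inequality constraints, to Glad and Polak \cite{glad}; see \cite{na} for its use in stochastic optimization. The level-crossing and excursion arguments are standard \cite{benaim,bt,ghost}. The geometry of the counterexample is inspired by the classical spiralling gradient flows \cite{palis,absil}.

\paragraph{Our contribution.}
First, we give a short and self-contained convergence proof (Theorem~\ref{thm:main}) for all step sizes allowed in \cite{yu}. It dispenses with the small initial step size, the feasible initial point, and the alternative assumption that excludes infeasible critical points. Second, we show that the nondegeneracy hypothesis cannot be omitted, even when all three of these conditions hold (Proposition~\ref{prop:example}). The proof of the theorem does not use this example. Finally, we verify the hypothesis for the linear-quadratic regulator (\S\ref{sec:lqr}).

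\section{Background}
\label{sec:background}

Consider a Markov decision process with bounded reward $r$, bounded cost $d$ and discount factor $\gamma\in(0,1)$. Let $\pi_\theta$ be a policy whose parameter lies in a compact set $\Theta\subset\RR^n$. The CMDP problem is
\begin{equation}
\label{eq:problem}
\begin{aligned}
&\mathop{\textrm{minimize}}_{\theta\in\Theta}~~ J(\theta)=\EE_{\pi_\theta}\Big[-\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big],\\
&\text{subject to}~~ D(\theta)=\EE_{\pi_\theta}\Big[\sum_{t\ge0}\gamma^t d(s_t,a_t)\Big]\le D_0 .
\end{aligned}
\end{equation}
Write $c=D-D_0$ and $x_+=\max\{x,0\}$. A point $\theta\in\Theta$ is \emph{stationary} if, for some $\lambda\ge0$,
\begin{equation}
\label{eq:kkt}
\nabla J(\theta)+\lambda\nabla c(\theta)=0,\qquad c(\theta)\le0,\qquad \lambda c(\theta)=0 .
\end{equation}
Fix $\tau>0$. The quadratic model of $J$ at $\theta$ is
\begin{equation}
\label{eq:model}
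\hat J_\theta(x)=J(\theta)+\la\nabla J(\theta),x-\theta\ra+\tau\|x-\theta\|^2,
\end{equation}
and $\hat D_\theta$ is defined in the same way. We say that \emph{Slater's condition holds at $\theta$} if $\hat D_\theta(x)<D_0$ for some $x$.

\section{Algorithm}
\label{sec:algorithm}

We recall Algorithm~1 of \cite{yu}. It starts from $\theta_1=\theta_0$ and $\overline J^{(0)}=\overline D^{(0)}=0$. In iteration $k\ge1$ it draws samples $J^*(\theta_k)$ and $\nabla J^*(\theta_k)$ of the value and gradient of $J$, and sets
\[
\overline J^{(k)}(x)=(1-\rho_k)\overline J^{(k-1)}(x)+\rho_k\Big[J^*(\theta_k)+\la\nabla J^*(\theta_k),x-\theta_k\ra+\tau\|x-\theta_k\|^2\Big].
\]
It forms $\overline D^{(k)}$ likewise from samples $D^*(\theta_k)$ and $\nabla D^*(\theta_k)$. It then computes
\begin{equation}
\label{eq:sub}
\overline\theta_k=
\begin{cases}
\argmin_x\big\{\overline J^{(k)}(x):\overline D^{(k)}(x)\le D_0\big\} & \text{if this problem is feasible},\\[2pt]
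\argmin_x \overline D^{(k)}(x) & \text{otherwise},
\end{cases}
\end{equation}
and updates the parameter by
\[
\theta_{k+1}=\theta_k+\eta_ku_k,\qquad u_k=\overline\theta_k-\theta_k .
\]
As in \cite{yu}, there is one constraint and the minimizations in \eqref{eq:sub} are over $\RR^n$. That the iterates remain in the parameter set $\Theta$ is implicit there, and we state it explicitly below.

\section{Theoretical Result}
\label{sec:theory}

We use two assumptions.

\begin{assumption}
\label{as:step}
The deterministic weights $\eta_k,\rho_k\in(0,1]$ satisfy $\sum_k\eta_k=\sum_k\rho_k=\infty$, $\sum_k(\eta_k^2+\rho_k^2)<\infty$ and $\eta_k/\rho_k\to0$, and $\eta_k$ is nonincreasing.
\end{assumption}

\begin{assumption}
\label{as:smooth}
The iterates lie in $\Theta$, and $J$ and $D$ have Lipschitz gradients on a neighborhood of $\Theta$. The samples are uniformly bounded. Given the past, their means in iteration $k$ are $J(\theta_k)$, $\nabla J(\theta_k)$, $D(\theta_k)$ and $\nabla D(\theta_k)$.
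\end{assumption}

Assumption~\ref{as:step} is the step size assumption of \cite{yu}. Assumption~\ref{as:smooth} is what we need from the setting of that paper, in which rewards and costs are bounded, sampling is unbiased, and the realizations and their derivatives are uniformly Lipschitz.

Let $\Omega_0$ be the random set of limit points $\theta$ of $\{\theta_k\}$ at which $D(\theta)=D_0$ and $\nabla D(\theta)=0$. These are exactly the feasible limit points at which Slater's condition fails. Our nondegeneracy condition is
\begin{equation}
\label{eq:N}
J(\Omega_0)\ \text{contains no interval of positive length.}\tag{N}
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:step} and \ref{as:smooth}, almost surely the following holds for every convergent subsequence $\theta_{k_j}\to\tilde\theta$.
\begin{enumerate}
\item[(a)] $\overline J^{(k_j)}\to\hat J_{\tilde\theta}$ and $\overline D^{(k_j)}\to\hat D_{\tilde\theta}$, uniformly on bounded sets.
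\item[(b)] If Slater's condition holds at $\tilde\theta$ and \eqref{eq:N} holds, then $\tilde\theta$ is a stationary point of \eqref{eq:problem}.
\end{enumerate}
In particular, if Slater's condition holds at every limit point, then $\Omega_0$ is empty and every limit point is stationary.
\end{theorem}

The proof is in Appendix~\ref{sec:proof}.

The theorem of \cite{yu} asserts that the limits in (a) exist and are uniformly continuous on $\Theta$, and it asserts (b) without \eqref{eq:N}. It assumes in addition that the initial step size is small, and that either $\theta_0$ is feasible or every critical point of $D$ is feasible. Theorem~\ref{thm:main} needs none of these additional assumptions.

Condition \eqref{eq:N} is weak. It holds on every path along which $\theta_k$, or merely $J(\theta_k)$, converges. It holds on all paths if $D$ has at most countably many critical points at the level $D_0$. By Sard's theorem, this is the case for almost every $D_0$ when $D$ is of class $C^n$. In all these situations the statement of \cite{yu} is true word for word. In general it is not.

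\begin{proposition}
\label{prop:example}
Let $D_0=0$ and $\tau=1/2$. There are smooth functions $J,D$ on $\RR^3$, bounded together with their derivatives, a compact convex set $\Theta$, a strictly feasible point $\theta_0\in\Theta$, and constants $A,N_0$ with the following properties.
\begin{enumerate}
\item[(a)] Every critical point of $D$ is feasible.
\item[(b)] Let the realizations in iteration $k$ be $J^*=J$ and $D^*=D+A\zeta_k$, with independent fair signs $\zeta_k$. Let $\rho_k=k^{-0.52}$ and $\eta_k=k^{-0.86}/N$ for any integer $N\ge N_0$. Then all $\theta_k$ and $\overline\theta_k$ lie in $\Theta$, and with positive probability $\{\theta_k\}$ has a limit point $\tilde\theta$ with $D(\tilde\theta)<0$ and $\nabla J(\tilde\theta)\ne0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{sec:example}. The point $\tilde\theta$ is not stationary, although Slater's condition holds there because $\hat D_{\tilde\theta}(\tilde\theta)<0$. The problem and the initial point do not depend on $N$, so a smaller initial step size does not help. The example is a one-step CMDP with initial state $\zeta$, deterministic policy $a=\theta$, reward $-J(a)$ and cost $D(a)+A\zeta$. Restricting \eqref{eq:sub} to $\Theta$ does not change its iterates, so it also applies to Theorem~1 in the arXiv version of \cite{liu}.

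\section{Application to Constrained Linear-Quadratic Regulator}
\label{sec:lqr}

The main example in \cite{yu} has dynamics $x_{t+1}=(A-BF)x_t$, where the gain matrix $F$ is the policy parameter. The constraint function is
\[
D(F)=\EE\Big[\sum_{t\ge0}x_t^\top(Q_2+F^\top R_2F)x_t\Big],\qquad Q_2,R_2\succ0,
\]
and $J$ has the same form. Suppose that $x_0$ is bounded with $\EE[x_0x_0^\top]\succ0$, and that the iterates remain in a compact set of stabilizing gains. Then Assumption~\ref{as:smooth} holds. Let $P_F$ solve $P_F=Q_2+F^\top R_2F+(A-BF)^\top P_F(A-BF)$. By \cite[Lemma~1]{fazel},
\[
\nabla D(F)=2\big((R_2+B^\top P_FB)F-B^\top P_FA\big)\,\EE\Big[\sum_{t\ge0}x_tx_t^\top\Big].
\]
The last factor is invertible, so a critical point satisfies $F=(R_2+B^\top P_FB)^{-1}B^\top P_FA$. Then $P_F$ is the unique stabilizing solution of the algebraic Riccati equation. Hence $D$ has at most one critical point, and \eqref{eq:N} holds for every $D_0$. Almost surely, each limit point that satisfies Slater's condition is therefore stationary.

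\begin{thebibliography}{99}

\bibitem{absil}
P.-A. Absil, R. Mahony, and B. Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
{\em SIAM Journal on Optimization}, 16(2), 2005.

\bibitem{altman}
E. Altman.
{\em Constrained Markov Decision Processes}.
CRC Press, 1999.

\bibitem{balls}
A. Auslender, R. Shefi, and M. Teboulle.
A moving balls approximation method for a class of smooth constrained minimization problems.
{\em SIAM Journal on Optimization}, 20(6), 2010.

\bibitem{benaim}
M. Bena\"im.
Dynamics of stochastic approximation algorithms.
In {\em S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.

\bibitem{bt}
D. P. Bertsekas and J. N. Tsitsiklis.
Gradient convergence in gradient methods with errors.
{\em SIAM Journal on Optimization}, 10(3), 2000.

\bibitem{ghost}
H. Choudhary, F. Facchinei, V. Kungurtsev, L. Lampariello, and G. Scutari.
Ghost stochastic approximation for nonconvex optimization with expectation constraints.
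{\em arXiv:2307.02943}, version of November 2026.

\bibitem{fazel}
M. Fazel, R. Ge, S. Kakade, and M. Mesbahi.
Global convergence of policy gradient methods for the linear quadratic regulator.
In {\em International Conference on Machine Learning}, 2018.

\bibitem{nasa}
S. Ghadimi, A. Ruszczy\'nski, and M. Wang.
A single timescale stochastic approximation method for nested stochastic optimization.
{\em SIAM Journal on Optimization}, 30(1), 2020.

\bibitem{glad}
T. Glad and E. Polak.
A multiplier method with automatic limitation of penalty growth.
{\em Mathematical Programming}, 17, 1979.

\bibitem{liu}
A. Liu, V. Lau, and B. Kananian.
Stochastic successive convex approximation for non-convex constrained stochastic optimization.
{\em arXiv:1801.08266}, 2018.

\bibitem{fused}
A. Liu, Z. Zhou, and K. Wang.
Fused constrained policy reuse optimization for wireless resource allocation.
{\em arXiv:2607.09498}, 2026.

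\bibitem{na}
S. Na, M. Anitescu, and M. Kolar.
Inequality constrained stochastic nonlinear optimization via active-set sequential quadratic programming.
{\em Mathematical Programming}, 202, 2023.

\bibitem{palis}
J. Palis and W. de Melo.
{\em Geometric Theory of Dynamical Systems}.
Springer, 1982.

\bibitem{rock}
R. T. Rockafellar.
A dual approach to solving nonlinear programming problems by unconstrained optimization.
{\em Mathematical Programming}, 5, 1973.

\bibitem{rusz}
A. Ruszczy\'nski.
Feasible direction methods for stochastic programming problems.
{\em Mathematical Programming}, 19, 1980.

\bibitem{yu}
M. Yu, Z. Yang, M. Kolar, and Z. Wang.
Convergent policy optimization for safe reinforcement learning.
In {\em Advances in Neural Information Processing Systems}, 2019. arXiv:1910.12156.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

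\paragraph{The update is a projection.}
Consider a pair $(f,g)$ of functions of the form $\tau'\|x\|^2+{}$affine, with $\tau'>0$, and identify it with its vector $Q$ of coefficients. Let $p$ and $q$ be the minimizers of $f$ and $g$, and let $R=(D_0-g(q))/\tau'$. The constraint $g(x)\le D_0$ reads $\|x-q\|^2\le R$. So both branches of \eqref{eq:sub} return
\[
S(Q)=\text{the projection of $p$ onto the ball with center $q$ and radius $\sqrt{R_+}$}.
\]
Define
\[
Q_k=\big(\overline J^{(k)},\overline D^{(k)}\big),\qquad Q(\theta)=\big(\hat J_\theta,\hat D_\theta\big),\qquad e_k=Q_k-Q(\theta_k),\qquad u(\theta)=S(Q(\theta))-\theta .
\]
The map $Q(\cdot)$ is Lipschitz on $\Theta$, say with constant $L$. For the pair $Q(\theta)$ we have
\[
p=\theta-\frac{\nabla J(\theta)}{2\tau},\qquad q=\theta-\frac{\nabla c(\theta)}{2\tau},\qquad R=R(\theta)=\frac{\|\nabla c(\theta)\|^2}{4\tau^2}-\frac{c(\theta)}{\tau},
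\]
and Slater's condition at $\theta$ means $R(\theta)>0$. For $\delta>0$ let $\Theta_\delta=\{\theta\in\Theta:R(\theta)\ge\delta\}$.

The vectors $Q_k$ and $Q(\theta)$ are bounded and have $\tau'\in[\rho_1\tau,\tau]$, so $p,q,R$ are Lipschitz functions of them. The projection onto a ball is Lipschitz in the point, the center and the radius. Hence $u_k$ is bounded, $u(\cdot)$ is continuous, and
\begin{equation}
\label{eq:stable}
u_k-u(\theta_k)=O(\|e_k\|^{1/2})\ \text{ always},\qquad u_k-u(\theta_k)=O(\|e_k\|)\ \text{ if }\theta_k\in\Theta_\delta .
\end{equation}
On $\Theta_\delta$ the function $\lambda(\theta)=(\|p-q\|/\sqrt R-1)_+$ is bounded and Lipschitz, and the projection equals $(p+\lambda q)/(1+\lambda)$. It lies on the boundary of the ball when $\lambda>0$. In terms of $u=u(\theta)$, this says
\begin{equation}
\label{eq:subkkt}
\nabla J+\lambda\nabla c=-2\tau(1+\lambda)u,\qquad \sigma:=c+\la\nabla c,u\ra+\tau\|u\|^2\le0,\qquad\lambda\sigma=0 .
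\end{equation}
For $u=0$ these are the conditions \eqref{eq:kkt}. So (b) will follow once we show that $u(\tilde\theta)=0$.

\begin{lemma}
\label{lem:track}
Almost surely, $e_k\to0$ and the following holds. Let $I$ be any set of indices and $\phi_k$ any real numbers such that, for some $\kappa>0$ and all large $k\in I$,
\begin{equation}
\label{eq:descent}
\phi_{k+1}-\phi_k\le-\kappa\eta_k\|u_k\|^2+O\big(\eta_k\|e_k\|^2+\eta_k^2\big).
\end{equation}
Then $\phi_l-\phi_k\le o(1)$ as $k\to\infty$, uniformly over blocks $\{k,\dots,l\}\subset I$.
\end{lemma}

\begin{proof}
The vector $e_k'=Q_k-Q(\theta_{k+1})$ is known before iteration $k+1$, and $\|e_k'-e_k\|\le L\eta_k\|u_k\|$. We have $e_{k+1}=(1-\rho_{k+1})e_k'+\rho_{k+1}\xi_{k+1}$, where the sampling error $\xi_{k+1}$ is a bounded martingale difference. Squaring gives
\[
\|e_{k+1}\|^2\le(1-\rho_{k+1})\|e_k\|^2+2L\eta_k\|e_k\|\|u_k\|+\beta_k,
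\]
with $\beta_k=2\rho_{k+1}(1-\rho_{k+1})\la e_k',\xi_{k+1}\ra+O(\rho_{k+1}^2+\eta_k^2)$. Since $L^2$-bounded martingales converge, $\sum_k\beta_k$ converges almost surely. Fix such a path.

Let $M>0$. We have $2L\|e_k\|\|u_k\|\le ML^2\|e_k\|^2+\|u_k\|^2/M$, and $\rho_{k+1}\ge M(1+L^2)\eta_{k+1}$ for large $k$. Therefore, for large $k$,
\begin{equation}
\label{eq:track}
\|e_{k+1}\|^2-\|e_k\|^2\le-M\eta_k\|e_k\|^2+\frac{\eta_k}{M}\|u_k\|^2+\beta_k',
\end{equation}
where $\beta_k'=\beta_k+M(1+L^2)(\eta_k-\eta_{k+1})\|e_k\|^2$. The series $\sum_k\beta_k'$ converges because $\eta_k$ is monotone.

Put $U=\sup_k\|u_k\|$ and $x_k=\|e_k\|^2+\sum_{j\ge k}\beta_j'$. By \eqref{eq:track},
\[
x_{k+1}\le(1-M\eta_k)x_k+M\eta_k\big(U^2/M^2+o(1)\big).
\]
As $\sum_k\eta_k=\infty$, we get $\limsup_k\|e_k\|^2\le U^2/M^2$. Since $M$ is arbitrary, $e_k\to0$.

Finally, add \eqref{eq:descent} to \eqref{eq:track} with $M$ large. For large $k\in I$, the increment of $\phi_k+\|e_k\|^2$ is then at most $\beta_k'+O(\eta_k^2)$. Summing over the block proves the second claim.
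\end{proof}

From now on we fix a path on which the lemma holds. If $\theta_{k_j}\to\tilde\theta$, then $Q_{k_j}=Q(\theta_{k_j})+e_{k_j}\to Q(\tilde\theta)$. This proves (a).

For (b) we use an elementary fact. Suppose that $x_{k+1}-x_k\to0$ and $\liminf x_k<a<b<\limsup x_k$. Then the sequence \emph{keeps crossing} $[a,b]$: there are arbitrarily late blocks $\{k,\dots,l\}$ on which it stays in $[a,b]$ and for which $x_l-x_k=b-a-o(1)$.

\paragraph{Step 1: the violation $c(\theta_k)_+$ converges.}
Otherwise $c(\theta_k)$ keeps crossing some $[a,b]$ with $a>0$. Let $I=\{k:c(\theta_k)\ge a\}$. For large $k\in I$ we have $\overline D^{(k)}(\theta_k)>D_0$, so either branch of \eqref{eq:sub} gives $\overline D^{(k)}(\theta_k+u_k)\le\overline D^{(k)}(\theta_k)$. Expanding this quadratic, we find
\[
\la\nabla c(\theta_k),u_k\ra\le-\rho_1\tau\|u_k\|^2+O(\|e_k\|\|u_k\|)\le-\tfrac12\rho_1\tau\|u_k\|^2+O(\|e_k\|^2).
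\]
Thus $\phi_k=c(\theta_k)$ satisfies \eqref{eq:descent}, and Lemma~\ref{lem:track} rules out the crossings.

\paragraph{Step 2: if $c(\theta_k)_+\to0$, then $J(\theta_k)$ converges.}
Suppose not. By \eqref{eq:N}, $J(\theta_k)$ keeps crossing an interval $[a,b]$ that misses the compact set $J(\Omega_0)$. Let $I=\{k:J(\theta_k)\in[a,b]\}$. Every limit point of $\{\theta_k\}_{k\in I}$ is feasible and lies outside $\Omega_0$, so it has $R>0$. Hence there is $\delta>0$ such that $\theta_k,\theta_{k+1}\in\Theta_\delta$ for all large $k\in I$. Let $\Lambda>0$ bound both $\lambda(\cdot)$ and its Lipschitz constant on $\Theta_\delta$. Take $K=\Lambda^2/\min\{\tau,b-a\}$ and set
\[
\phi_k=J(\theta_k)+\Psi\big(\lambda(\theta_k),c(\theta_k)\big),\qquad \Psi(\lambda,c)=\frac{(\lambda+Kc)_+^2-\lambda^2}{2K}.
\]
Since $c(\theta_k)_+\to0$, we have $-(b-a)/2\le\phi_k-J(\theta_k)\le o(1)$. So $\phi_k$ rises by at least $(b-a)/2-o(1)$ on each crossing. This contradicts Lemma~\ref{lem:track} once we verify \eqref{eq:descent}.

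Evaluate $\lambda,c,u,\sigma$ and all gradients at $\theta_k$, and let $w=\max\{c,-\lambda/K\}$. The function $\Psi$ has the Lipschitz partial derivatives $\partial_\lambda\Psi=w$ and $\partial_c\Psi=\lambda+Kw$. By Taylor's formula and the first identity in \eqref{eq:subkkt},
\[
\phi_{k+1}-\phi_k\le\eta_kG(u_k)+O(\eta_k^2),\qquad G(x)=\big\la-2\tau(1+\lambda)u+Kw\nabla c,\;x\big\ra+\Lambda|w|\|x\| .
\]
The definition of $w$ gives $wc\ge w^2$ and $-Kw\le\lambda$. Also $w\sigma\le0$, because $\sigma<0$ forces $\lambda=0$ and hence $w\ge0$. Therefore
\[
Kw\la\nabla c,u\ra=Kw\big(\sigma-c-\tau\|u\|^2\big)\le-Kw^2+\lambda\tau\|u\|^2 .
\]
Using $K\ge\Lambda^2/\tau$, we obtain
\[
G(u)\le-2\tau\|u\|^2-Kw^2+\Lambda|w|\|u\|\le-\tau\|u\|^2-\tfrac12Kw^2 .
\]
The function $G$ is Lipschitz with constant $O(\|u\|+|w|)$, and $u_k-u=O(\|e_k\|)$ by \eqref{eq:stable}. Young's inequality now gives
\[
G(u_k)\le-\tfrac12\tau\|u\|^2+O(\|e_k\|^2)\le-\tfrac14\tau\|u_k\|^2+O(\|e_k\|^2),
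\]
which proves \eqref{eq:descent}.

\paragraph{Step 3: $u(\tilde\theta)=0$.}
Let $F=D$ if $\lim_k c(\theta_k)_+>0$, and $F=J$ otherwise. By Steps 1 and 2, $F(\theta_k)$ converges. Write $\tilde u=u(\tilde\theta)$. The point $\tilde\theta$ violates the constraint $\hat D_{\tilde\theta}\le D_0$ in the first case and satisfies it in the second. So in both cases $\hat F_{\tilde\theta}(\tilde\theta+\tilde u)\le\hat F_{\tilde\theta}(\tilde\theta)$, that is,
\[
\la\nabla F(\tilde\theta),\tilde u\ra\le-\tau\|\tilde u\|^2 .
\]
Suppose $\tilde u\ne0$. By continuity and \eqref{eq:stable}, there is $\varepsilon>0$ such that $F(\theta_{k+1})\le F(\theta_k)-\varepsilon\eta_k$ for all large $k$ with $\|\theta_k-\tilde\theta\|\le\varepsilon$. The iterates come within $\varepsilon/2$ of $\tilde\theta$ infinitely often. Each time, they stay within $\varepsilon$ until the step sizes have added up to at least $\varepsilon/(2U)$, which happens because $\sum_k\eta_k=\infty$. So $F(\theta_k)$ drops by $\varepsilon^2/(2U)$ at arbitrarily late times, contradicting its convergence.

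Hence $\tilde u=0$. Slater's condition gives $R(\tilde\theta)>0$, so \eqref{eq:subkkt} applies at $\tilde\theta$ and reduces to \eqref{eq:kkt}. \qed

\section{Proof of Proposition \ref{prop:example}}
\label{sec:example}

The iterates will follow a spiral that winds onto a circle. On each turn they first descend $J$ through a strictly feasible region. Noise in the cost then carries them onto a very low bump of $D$. Once the noise has averaged out they are seen to be infeasible, and they slide down the far side of the bump. This takes them uphill in $J$, to the start of the next turn.

\subsection{The functions}

Give $\RR^3$ cylindrical coordinates with radius $e^{\pi y/10}$, angle $\pi x/10$ and height $z$, so that $x$ is defined modulo $20$. Let
\[
\varphi=x-y^6/24,\qquad v=x-y^{-4}\quad(y>0).
\]
The coordinates $(x,y)$ are conformal, so $\nabla\varphi$, $\nabla v$ and $\nabla z$ are mutually orthogonal. For $|y|\le1$, the derivatives of $\varphi$ are bounded and $\|\nabla\varphi\|$ is bounded away from zero. The region $\{0<y<1,\ |v|<3\}$ of $(x,y,z)$-space maps injectively onto a spiral $T\subset\RR^3$. On $T$ we regard $\varphi$ and $v$ as real-valued. There $|\varphi-y^{-4}|<4$, so $\varphi\ge20$ implies $y<1/2$.

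Fix smooth nonnegative functions on $\RR$ as follows.
\begin{itemize}
\item $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
\item $\beta$ is nondecreasing, vanishes on $(-\infty,0]$ and equals $1$ on $[1/2,\infty)$.
\item $\alpha$ is the fourth power of a smooth $20$-periodic function, so that $|\alpha'|=O(\alpha^{3/4})$. It is positive exactly on $(2,4)+20\mathbb Z$ and nondecreasing on $[2,3]$.
\item $\psi$ is positive exactly on $(5,23)$, and $\psi'<0$ on $[7,23)$.
\item $\omega$ is positive exactly on $(5,7)$.
\end{itemize}
For $n\ge1$ define the $n$th bump by
\[
H_n=\chi(v)\Big[\beta(z)\,\psi(\varphi-20n)+\frac{z^2}{1+z^2}\,\omega(\varphi-20n)\Big]\ \text{ on }T,\qquad H_n=0\ \text{ elsewhere}.
\]
The bumps are smooth and have disjoint supports. Set
\[
J=\chi(2y)\cos(\pi\varphi/10),\qquad D=-\chi(2y)\,\alpha(\varphi)+\sum_{n\ge1}\epsilon_nH_n .
\]
Here $0\le\epsilon_n\le\bar\epsilon_n$, where $\bar\epsilon_n>0$ is so small that the derivatives of $\bar\epsilon_nH_n$ of orders $0,\dots,n+1$ have norm at most $2^{-n}$. Thus $D$ is smooth, with bounds that are uniform in $\epsilon=(\epsilon_n)$. We choose $\epsilon$ at the end. The initial point $\theta_0\in T$ has $(\varphi,v,z)=(23,0,1)$, so $D(\theta_0)=-\alpha(3)<0$.

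Suppose $D>0$ at some point. Then $\epsilon_nH_n>0$ there for some $n$, so $z\ne0$ and $t=\varphi-20n\in(5,23)$. If $t<7$, then $\partial_zD\ne0$. If $t\ge7$, then $\beta(z)>0$, $\psi'(t)<0$ and $\alpha'(t)\ge0$, so $\la\nabla D,\nabla\varphi\ra<0$. This proves (a).

\subsection{The iterates stay on the spiral}

In this subsection the implied constants do not depend on $\epsilon$, $N$, $A$ or the signs.

Let $\Theta$ be the product of a large closed disc about the origin with $[0,1]$. The functions $J$ and $D$ have bounded gradients and vanish for $|y|\ge1$. Also $\partial_zJ=0$, and $0\le\partial_zD\le z$ for $z\ge0$. So the maps $\theta\mapsto\theta-\nabla J(\theta)$ and $\theta\mapsto\theta-\nabla D(\theta)$ preserve $\Theta$. The minimizers $p_k$ and $q_k$ of $\overline J^{(k)}$ and $\overline D^{(k)}$ are averages of values of these maps, and $\overline\theta_k=\mu_kp_k+(1-\mu_k)q_k$ for some $\mu_k\in[0,1]$. By induction, all $p_k,q_k,\overline\theta_k,\theta_k$ lie in $\Theta$.

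The noise enters $\overline D^{(k)}$ only through the additive constant
\[
m_k=(1-\rho_k)m_{k-1}+\rho_kA\zeta_k,\qquad m_0=0 .
\]
The pair $Q_k$ has $R=-2m_k+O(1)$. We can therefore fix $A$ so large that $\overline\theta_k=p_k$, and we may take $\mu_k=1$, whenever $m_k\le-A/2$.

Let $\ell_k$ be the error $e_k$ with the constant $m_k$ removed. Then $\ell_1=0$ and $\|\ell_k\|\le(1-\rho_k)(\|\ell_{k-1}\|+C\eta_{k-1})$ for a constant $C$. For $k\ge2$ we have $(k-1)^{-0.34}\le(1+0.68\rho_k)k^{-0.34}$ and $\eta_{k-1}\le2\rho_kk^{-0.34}/N$. By induction,
\begin{equation}
\label{eq:lag}
\|\ell_k\|\le7Ck^{-0.34}/N .
\end{equation}
Since $p_k$ and $q_k$ do not involve the constant coefficients, it follows that
\[
\theta_{k+1}-\theta_k=-\eta_k\big[\mu_k\nabla J(\theta_k)+(1-\mu_k)\nabla D(\theta_k)\big]+O(k^{-1.2}/N).
\]

Write $\varphi_k,v_k,y_k,z_k$ for the coordinates of $\theta_k$. As long as $|v_k|<1$ and $\varphi_k>20$, the functions $J$ and $D$ depend only on $(\varphi,z)$ near $\theta_k$, and so
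\begin{align}
\varphi_{k+1}-\varphi_k&=-\eta_k\|\nabla\varphi\|^2\big[\mu_k\partial_\varphi J+(1-\mu_k)\partial_\varphi D\big]+O(k^{-1.2}/N),\label{eq:phi}\\
z_{k+1}-z_k&=-\eta_k(1-\mu_k)\,\partial_zD+O(k^{-1.2}/N).\label{eq:z}
\end{align}
In particular $\varphi_k=O(k^{0.14})$, whence $1/y_k=O(k^{0.035})$. For large $N$ a step changes $y$ by less than $y_k/2$, so along the step the first and second derivatives of $v$ are $O(k^{0.175})$ and $O(k^{0.21})$. As $\nabla v$ is orthogonal to $\nabla J$ and $\nabla D$ at $\theta_k$,
\[
v_{k+1}-v_k=O\big(k^{0.175-1.2}+k^{0.21-1.72}\big)/N=O(k^{-1.025}/N).
\]
Choose $N_0\ge2$ so that, for $N\ge N_0$, each of these three error bounds sums to less than $1/10$, and $|\varphi_{k+1}-\varphi_k|<\rho_k/10$.

The main term of \eqref{eq:phi} is nonnegative when $\varphi_k$ lies in $[20,21]$ or in $[20n+7,20n+8]$ with $n\ge1$. So the iterates cannot cross any of these intervals downward. By induction, $|v_k|<1$ and $\varphi_k>20$ for all $k$.

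Let $E_k<1/10$ be the sum of the deterministic error bounds in \eqref{eq:z} from index $k$ on, and put $\hat z_k=z_k-E_k$. Then $\hat z_1>1/2$, and $\hat z_{k+1}\ge\hat z_k$ whenever $\mu_k=1$ or $\partial_zD(\theta_k)=0$.

\subsection{One turn}

\begin{lemma}
\label{lem:noise}
Almost surely, $\sum_k\eta_k|m_k|^{3/4}<\infty$ and $\sum_k\eta_k\sqrt{(-m_k)_+}=\infty$.
\end{lemma}

\begin{proof}
The numbers $V_k=\EE m_k^2/A^2$ satisfy $V_1=1$ and $V_k=(1-\rho_k)^2V_{k-1}+\rho_k^2$. Since $(1-\rho_k)\rho_{k-1}\le\rho_k\le\rho_{k-1}$, induction gives $\rho_k/2\le V_k\le\rho_k$. The first series therefore has expectation $O(\sum_kk^{-1.055})<\infty$.

As a weighted sum of independent signs, $m_k$ is symmetric and satisfies $\EE m_k^4\le3(\EE m_k^2)^2$. Apply the Paley--Zygmund inequality $\PP(Z\ge\EE Z/4)\ge\frac9{16}(\EE Z)^2/\EE Z^2$ to $Z=m_k^2$. It shows that the event $m_k\le-A\sqrt{\rho_k/8}$ has probability at least $3/32$. Average the indicators of these events with the weights $\eta_k\rho_k^{1/4}=k^{-0.99}/N$, whose sum diverges. By Fatou's lemma, the upper limit of the running averages has expectation at least $3/32$. So the second series diverges with positive probability.

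Changing finitely many signs changes $m_k$ by $O(\exp(-\sum_{j\le k}\rho_j))$, and the square root of this bound is summable. Divergence is thus a tail event, and it has probability one by Kolmogorov's zero--one law.
\end{proof}

For $n\ge1$, let $\cA_n$ be the event that $\varphi_k-20n\in(8,9)$ and $\hat z_k>1/2$ for some $k$.

\begin{lemma}
\label{lem:turn}
Let $N\ge N_0$, $n\ge0$ and $\epsilon_1,\dots,\epsilon_n>0$. Then $\PP(\cA_{n+1})>0$. If moreover $n\ge1$ and $\epsilon_{n+1}=0$, then $\PP(\cA_{n+1})\ge\PP(\cA_n)$.
\end{lemma}

\begin{proof}
Write $t=\varphi-20n$ and $t_k=\varphi_k-20n$. First let $n\ge1$. Let $b=23$, or let $b=28$ and assume $\epsilon_{n+1}=0$. We claim that, almost surely, after any time at which the condition in $\cA_n$ is met, $t_k$ eventually exceeds $b$, and $\hat z_k>1/2$ when it first does.

Until that happens, $t_k\in(7,b]$ and, by induction, $\hat z_k>1/2$. Indeed, under these conditions $D=\epsilon_n\psi(t)-\alpha(t)$ near $\theta_k$, so that $\partial_zD=0$. Suppose this lasts forever. Let $\nu=\nabla\varphi/\|\nabla\varphi\|$ at $\theta_k$. We show that there is $\kappa>0$ such that, for all large $k$,
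\begin{equation}
\label{eq:speed}
\la\nu,u_k\ra\ge\kappa\sqrt{(-m_k)_+}-O\big(|m_k|^{3/4}+k^{-0.17}\big).
\end{equation}
Here the constants may depend on all parameters. Since $\varphi_{k+1}-\varphi_k=\eta_k\|\nabla\varphi\|\la\nu,u_k\ra+O(\eta_k^2)$ and $\sum_k\eta_kk^{-0.17}<\infty$, Lemma~\ref{lem:noise} then gives $\varphi_k\to\infty$, a contradiction.

\emph{Case $D(\theta_k)>0$.} Then $t_k$ lies in a fixed compact subset of $[7,23)$, on which $\partial_\varphi D$ is negative and bounded away from zero. If $t_k\le21$, then $D$ agrees near $\theta_k$ with $\epsilon_nH_n$. This function is nonnegative and has a $1$-Lipschitz gradient, so $\|\nabla D\|^2\le2D$. Hence $R(\theta_k)\le0$ and $u(\theta_k)=-\nabla D$. If $t_k>21$, then $\partial_\varphi J$ is also negative and bounded away from zero, and $u(\theta_k)$ is a convex combination of $-\nabla J$ and $-\nabla D$. Either way, $\la\nu,u(\theta_k)\ra$ is at least a positive constant. By \eqref{eq:stable} and Lemma~\ref{lem:track}, the same holds for $\la\nu,u_k\ra$ when $k$ is large. As $|m_k|\le A$, this gives \eqref{eq:speed}.

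\emph{Case $D(\theta_k)\le0$.} Then $t_k\in[22,28]$. So $\nabla J=-g\nu$, with $g$ at least a positive constant, and $\nabla D=h\nu$ for some real $h$. By \eqref{eq:lag}, $u_k$ is within $O(k^{-0.17})$ of the projection of $g\nu$ onto the ball with center $-h\nu$ and radius
\[
r=\sqrt{(h^2+2|D|-2m_k)_+}\,.
\]
The $\nu$-component of this projection is at least $\min\{g,r-h\}$, so it suffices to bound $r-h$. If $h\le0$, then $r-h\ge\sqrt{2(-m_k)_+}$. If $h>0$, then $t_k>23$, so $D=-\alpha$ and $h=O(|D|^{3/4})$. There are then three possibilities.
\begin{itemize}
\item If $m_k\le0$, then $r-h=2(|D|+|m_k|)/(r+h)\ge\kappa\sqrt{|m_k|}$, because $r+h=O(\sqrt{|D|+|m_k|})$.
\item If $0<m_k\le|D|$, then $r-h\ge0$.
\item If $m_k>|D|$, then $r-h\ge-h\ge-O(m_k^{3/4})$.
\end{itemize}
This proves \eqref{eq:speed} and the claim. The claim with $b=28$ gives the second assertion of the lemma.

We prove the first assertion by induction on $n$. Some finite string of signs leads to an index $k$ with $t_k\in[23,24)$ and $\hat z_k>1/2$. For $n=0$ take $k=1$, and for $n\ge1$ use $\PP(\cA_n)>0$ and the claim with $b=23$. Continue the string with $\zeta_k=\zeta_{k+1}=\dots=-1$. Then $m_j+A\le2A\exp(-\sum_{i=k}^j\rho_i)$, so $\mu_j=1$ as soon as this sum reaches $2$. Before that, $t_j$ moves by at most $1/5$, so it stays where $\partial_zD=0$. After that, \eqref{eq:phi} carries $t_j$ into $(28,29)$ in finitely many steps, because $\partial_\varphi J<0$ on $[22,29]$. Throughout, $\hat z_j$ does not decrease. So a finite string of signs forces $\cA_{n+1}$, and $\PP(\cA_{n+1})>0$.
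\end{proof}

\subsection{Choosing the heights of the bumps}

Write $\PP_N$ to show the dependence on $N$. For fixed signs, each $\theta_k$ is a continuous function of $\epsilon\in\prod_n[0,\bar\epsilon_n]$ in the product topology, because $S$ is continuous. The event $\cA_n$ is defined by strict inequalities, so by Fatou's lemma $\PP_N(\cA_n)$ is lower semicontinuous in $\epsilon$.

We choose $\epsilon_1,\epsilon_2,\ldots>0$ in turn, together with numbers $\delta_N>0$. After $\epsilon_n$ is chosen, we require that
\begin{equation}
\label{eq:induct}
\PP_N(\cA_{n+1})>\delta_N\qquad\text{for }N_0\le N\le n+1,
\end{equation}
whatever the later heights $\epsilon_j\in[0,\bar\epsilon_j]$ are. For $n=0$ this is vacuous. At stage $n\ge1$, take $\epsilon_n=\bar\epsilon_n$ and set the later heights to zero for the moment. By Lemma~\ref{lem:turn} and the previous stage, \eqref{eq:induct} holds for $N\le n$. If $n+1\ge N_0$, it holds for $N=n+1$ with $\delta_{n+1}=\frac12\PP_{n+1}(\cA_{n+1})>0$. By lower semicontinuity, these finitely many strict inequalities persist for all choices of the later heights once we replace the bounds $\bar\epsilon_j$, $j>n$, by suitably smaller positive numbers.

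For the resulting $\epsilon$ and each $N\ge N_0$, infinitely many of the events $\cA_n$ occur with probability at least $\delta_N$. In that case $\varphi_k$ is unbounded, while its increments tend to zero. Let $k_n$ be the first index with $\varphi_k>20n+23$. Then $\varphi_{k_n}-20n\to23$ and $y_{k_n}\to0$. So any limit point $\tilde\theta$ of $\{\theta_{k_n}\}$ has $y=0$ and $x=3$ modulo $20$. There $D(\tilde\theta)=-\alpha(3)<0$ and $\nabla J(\tilde\theta)\ne0$. This gradient is horizontal and $\tilde\theta$ lies over the interior of the disc, so $\tilde\theta$ is not stationary even relative to $\Theta$. This proves (b). \qed

\end{document}
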